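\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lambda_*}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Locking to heterogeneous comfort levels:\\ the phase diagram of an El-Farol game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine rigorously the phase diagram of the on-line El-Farol game with random information, two unbiased random strategies per agent, and comfort levels drawn from any distribution of finite variance. The levels may also fluctuate in time. The results hold when the number $N$ of agents and the number of rounds per agent diverge at any relative speed, and cover all but countably many values of the control parameter $\alpha$. An explicit inequality separates an ergodic phase from a phase of infinite response, in which the attendance locks to one of the comfort levels. Continuous distributions have no transition, while discrete ones can have arbitrarily many. In particular a transition occurs in an example for which it had been reported absent. As $\alpha\to0$ the attendance approaches a median comfort level. Individual fluctuations of the levels leave the phase boundaries in place, which disproves a conjectured geometrical criterion for the transition. They make the locked phase age, with a correlation function that we compute. For a homogeneous population at small $\alpha$, playing its best strategies from zero initial scores, individual fluctuations of amplitude $\eps$ reduce the volatility from at least $\mathrm{const}/\alpha$ to $O(\alpha\log(1/\alpha))$, on the time scale of $N/\eps^2$ rounds.
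\end{abstract}

\section{Introduction}

In Arthur's El-Farol problem \cite{arthur} inductive agents try to visit a bar only when its attendance stays below a comfort level. The Minority Game (MG) \cite{cz} turns this into a model with quenched disorder, controlled by the ratio $\alpha$ of the number of information patterns to the number of agents. Replica and generating functional calculations \cite{cmz,hc,coolen} predict that its integrated response diverges at $\alpha_c=0.3374\ldots$, and that the game is efficient but not ergodic below this point. A general common comfort level was treated in \cite{cmo}.

De Sanctis and Galla \cite{dg} gave each agent a comfort level of his own. They derived equations for an ergodic stationary state, and concluded that any heterogeneity removes the transition and suppresses the large fluctuations of the attendance at small $\alpha$. In simulations, comfort levels which fluctuate individually in time also lowered the volatility, whereas collective fluctuations did not. Building on the geometrical picture of \cite{mc}, they suggested that the response can diverge only if the score updates stay in the span of the strategy vectors. Galla and De Martino \cite{gm} then argued, for the batch game, that a transition needs an atom in the distribution of comfort levels, and computed the phase boundary of a symmetric example. These calculations are not rigorous, and they do not treat fluctuating levels.

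Our first aim is to decide, for every distribution of comfort levels, whether and where a transition occurs. Theorem~\ref{th:phase} does so for the on-line game with unbiased $\pm1$ strategies, without assuming stationarity, leaving out at most countably many values of $\alpha$. Either the equations of \cite{dg} hold, or the attendance locks to an atom of the distribution, and the sign of the explicit quantity (\ref{eq:margin}) tells which. This confirms the absence of a transition for continuous distributions and for two equally likely levels $\pm\delta$. For the levels $0.5\pm0.05$, also studied in \cite{dg}, there is a transition after all. Other distributions have arbitrarily many locked intervals, separated by ergodic ones.

Our second aim is to explain the effect of fluctuating levels. They do not move the phase boundaries, so the criterion suggested in \cite{dg} fails. Individual fluctuations do change the locked phase, which then ages (Theorem~\ref{th:age}). Theorem~\ref{th:vol} proves the reduction of the volatility at small $\alpha$ and, for a homogeneous population, identifies its time scale. Ageing on the scale of the elapsed time is also known in population dynamics, where it has a different origin \cite{pb}.

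That the MG minimises a quadratic function is an idea of \cite{cmz,mc}. We make it quantitative, uniformly in $N$, with estimates in the spirit of dual averaging \cite{nesterov}. The minima are analysed with Gordon's inequality \cite{gordon,toh}, approximate message passing \cite{bolthausen,bm,jm,gb} and the Lindeberg method as used in \cite{km}. Message passing has been applied to several correlated convex problems in \cite{loureiro}.

\section{Definition of the model}

There are $N$ agents and $P=\alpha N$ information patterns (we ignore rounding). Agent $i$ owns two strategies $R_{i,\pm}\in\{-1,1\}^P$, whose entries are independent fair signs. He also has a comfort level $\lambda_i$, drawn independently from a law $\nu$ of finite variance. Put $\xi_i^\mu=(R_{i,+}^\mu-R_{i,-}^\mu)/2$ and $\omega_i^\mu=(R_{i,+}^\mu+R_{i,-}^\mu)/2$. For $m$ in the cube $Q=[-1,1]^N$, the attendance given pattern $\mu$, its mean and its predictability are
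\[
A^\mu(m)=\frac1{\sqrt N}\sum_i(\omega_i^\mu+\xi_i^\mu m_i),\qquad
\bar A(m)=\frac1P\sum_\mu A^\mu(m),\qquad
H(m)=\frac1P\sum_\mu\big(A^\mu(m)-\bar A(m)\big)^2 .
\]

In round $\ell$ the agents choose strategies $s_i(\ell)=\pm1$, independently given the past, with means $\tanh(\Gamma q_i(\ell))$. The learning rate $\Gamma\in(0,\infty]$ is fixed unless stated otherwise; $\Gamma=\infty$ is the rule $s_i=\sgn q_i$ of \cite{dg}. A pattern $\mu(\ell)$ is then drawn uniformly, the attendance is $A(\ell)=A^{\mu(\ell)}(s(\ell))$, and the score differences become
\begin{equation}\label{eq:update}
q_i(\ell+1)=q_i(\ell)-\frac2{\sqrt N}\,\xi_i^{\mu(\ell)}\Big[A(\ell)-\lambda_i-\eps\zeta_i(\ell)-\eps_0\zeta_0(\ell)\Big]+\frac hP\,g_i' .
\end{equation}
The $\zeta$'s are independent fair signs, so that $\eps$ and $\eps_0$ are the amplitudes of individual and collective fluctuations. The amplitude $\eps$ may depend on $N$ but stays bounded. The last term is a probing field of strength $h\ge0$, with quenched independent standard normal $g_i'$. For $h=0$ this is the on-line rule of \cite{dg}, scaled so that $P$ rounds correspond to one batch step.

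For vectors in $\mathbb R^N$ \emph{and} in $\mathbb R^P$ we write
\[
x\cdot y=\frac1N\sum_jx_jy_j,\qquad \|x\|^2=x\cdot x,\qquad \|x\|_1=\frac1N\sum_j|x_j| .
\]
Products of vectors without a dot are componentwise, and $\clip u$ is the point of $[-1,1]$ nearest to $u$. The initial scores may depend on the quenched variables, but $\|q(0)\|$ is assumed bounded.

We run the game for $n=TP$ rounds and divide them into blocks of $LP$ rounds. All limits are taken as $N\to\infty$ at fixed $\alpha$, along arbitrary sequences with
\[
L\to\infty,\qquad T/L\to\infty .
\]
No relation between $T$ and $N$ is required. For $t\in(0,1]$ let $\bar s(t)\in Q$ be the average of $s(\ell)$ over the block containing time $tn$. The times $t,t_1,t_2,\dots$ are independent, uniform on $(0,1]$ and independent of the game, so our statements concern all but a vanishing fraction of the blocks. Limits and $o(1)$ terms of random quantities are meant in probability.

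\section{Statistical mechanics analysis}

\subsection{The energy}

Let $W_{\mu i}=\sqrt{2/P}\,\xi_i^\mu$ and $g_i=\sum_\mu W_{\mu i}$. Define $r(m)=Wm+b$ by $r_\mu(m)=\sqrt{2/\alpha}\,A^\mu(m)$. Let $\Pi$ be the projection of $\mathbb R^P$ orthogonal to the constant vector, so that $H(m)=\frac12\|\Pi r(m)\|^2$. Given the past and $s(\ell)$, the mean increment in (\ref{eq:update}) is $-\nabla\En(s(\ell))/P$, where
\[
\En(m)=\frac\alpha2\|r(m)\|^2-\big(\sqrt{2\alpha}\,\lambda g+hg'\big)\cdot m .
\]
Since $\bar A(m)=\bar A(0)+g\cdot m/\sqrt{2\alpha}$, for every real $f$ we have
\begin{equation}\label{eq:energy}
\En(m)=\frac\alpha2\|\Pi r(m)\|^2+\alpha\big(\bar A(m)-f\big)^2-\big[\sqrt{2\alpha}(\lambda-f)g+hg'\big]\cdot m+\text{const}.
\end{equation}
Note that $\bar A(0)\to0$.

With probability tending to one, $\|W\|_{\rm op}$, $\|b\|$, $\|g\|$, $\|g'\|$, $\|\lambda\|$ and $\|\lambda g\|$ are bounded by a constant. In dynamical estimates we restrict to this event, which involves only quenched variables. On it, the increment of $q$ has conditional mean square norm at most $C/P$. Constants $C$ do not depend on $N$, $T$ or $L$.

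\begin{lemma}\label{lem:energy}
$\En(\bar s(t))-\min_Q\En\to0$.
\end{lemma}

\begin{proof}
Let $m^*$ minimise $\En$ on $Q$, and put
\[
\Phi(q)=\|q\|_1-q\cdot m^*,\quad d(k)=\nabla\En(m^*)\cdot(s(k)-m^*),\quad e(k)=\|q(k)\|_1-q(k)\cdot s(k).
\]
Then $0\le\Phi(q)\le2\|q\|$, $0\le d(k)\le C$ and $\E e(k)\le1/\Gamma$. Since $\Phi(q(\ell))\ge(s(k)-m^*)\cdot q(\ell)$,
\[
\Phi(q(k))-\Phi(q(\ell))\le(s(k)-m^*)\cdot(q(k)-q(\ell))+e(k).
\]
Set $L'=\lceil\sqrt L\rceil$ and $n'=L'P$. For $\ell\le k<\ell+n'$,
\[
q(k)-q(\ell)=-\frac{k-\ell}P\nabla\En(m^*)-\frac\alpha PW^TW\sum_{\ell\le j<k}(s(j)-m^*)+\text{a martingale},
\]
and the martingale has mean square norm at most $CL'$. Let $s'(\ell)$ be the average of $s(k)$ over this window. Averaging over $k$, and using $2\sum_{j<k}x_j\cdot x_k=\|\sum_kx_k\|^2-\sum_k\|x_k\|^2$, we find
\[
\frac1{n'}\sum_k\E\big[\Phi(q(k))-\Phi(q(\ell))\big]\le-\sum_k\frac{k-\ell}{n'P}\E d(k)-\frac{\alpha L'}2\E\|W(s'(\ell)-m^*)\|^2+C\sqrt{L'} .
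\]

Now average over $0\le\ell<n$. The left side telescopes, and is at least $-n^{-1}\sum_{\ell<n'}\E\Phi(q(\ell))\ge-CL'^2/T$. Shifting the argument of $d$ by less than $n'$ changes its average by $O(L'/T)$. Dividing by $L'$, and using
$\En(m)-\En(m^*)=\nabla\En(m^*)\cdot(m-m^*)+\frac\alpha2\|W(m-m^*)\|^2$, we obtain
\[
\frac1n\sum_{\ell<n}\E\big[\En(s'(\ell))-\En(m^*)\big]\le C\big(L'^{-1/2}+L'/T\big)\to0 .
\]
A block average differs by $O(L'/L)$ from the average of the $s'(\ell)$ starting in that block. As $\En$ is convex and Lipschitz on $Q$, the lemma follows.
\end{proof}

\subsection{The effective agent}

The $g_i$ are independent, symmetric and asymptotically standard normal. The quantile coupling gives independent standard normals $g_i^\circ$ with $\E(g_i-g_i^\circ)^2\to0$, and with $\sgn g_i^\circ=\sgn g_i$ whenever $g_i\ne0$. Replacing $g$ by $g^\circ$ changes (\ref{eq:energy}) by $o(1)$, uniformly on $Q$.

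The \emph{mark} $X_i$ of agent $i$ consists of $\lambda_i$, $g_i^\circ$, $g_i'$ and possibly a further Gaussian vector. The latter is independent of the quenched variables and i.i.d.\ over the agents. We write $X=(\lambda,g,g',\dots)$ for a generic mark, and $z$ for an independent standard normal.

Let $\eta^1,\dots,\eta^k$ be identically distributed functions of the mark, with values in $[-\infty,\infty]$ and integrable where finite. Let $Q_j$ be the face of $Q$ on which $m_i=\sgn\eta^j_i$ whenever $\eta_i^j=\pm\infty$. Infinite components are left out of $\eta^j\cdot m$.

\begin{proposition}\label{prop}
Let $\tau>0$, $c=\E\clip(\tau z+\eta^1)^2$ and $p=\Prob(|\tau z+\eta^1|<1)$. Suppose that $\alpha\tau^2=1+c$ and $p\le\alpha$. Put
\[
S=\sqrt{1+c},\qquad\rho=S(1-p/\alpha),\qquad\Lambda_j(m)=S\|\Pi r(m)\|-\eta^j\cdot m .
\]
Then there are random points $m^j\in Q_j$ with the following properties.

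(a) $\|\Pi r(m^j)\|\to\rho$. The empirical law of $(X_i,m_i^1,\dots,m_i^k)$ converges to the law of $(X,(\clip(Z^j+\eta^j))_{j\le k})$. Here $(Z^j)$ is a centred Gaussian vector independent of $X$, with variances $\tau^2$, and $\E Z^jZ^l$ is the unique solution in $[0,\tau^2]$ of
\begin{equation}\label{eq:cov}
\alpha\,\E Z^jZ^l=1+\E\big[\clip(Z^j+\eta^j)\clip(Z^l+\eta^l)\big].
\end{equation}

(b) Uniformly in $m\in Q_j$, $\ \Lambda_j(m)-\Lambda_j(m^j)\ge2^{-10}\|m-m^j\|^4-o(1)$.
\end{proposition}

The proof is given in the appendix. As the marks are i.i.d., the convergence in (a) extends by $L^1$ approximation to test functions that are measurable in $X$, continuous in the $m^j$, and dominated by an integrable function of $X$.

\subsection{Ergodic and locked solutions}

We apply Proposition~\ref{prop} to two kinds of field. An \emph{ergodic solution} is a triple $(\tau,p,f)$ with $p<\alpha$ such that the variables
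\begin{equation}\label{eq:etaerg}
\eta=\frac{\sqrt{2\alpha}(\lambda-f)g+hg'}{\alpha-p},\qquad u=\tau z+\eta
\end{equation}
satisfy
\begin{equation}\label{eq:erg}
\alpha\tau^2=1+\E(\clip u)^2,\qquad p=\Prob(|u|<1),\qquad\sqrt{2\alpha}\,f=\E[g\clip u].
\end{equation}
By Gaussian integration by parts the last equation reads $\alpha f=\E[\lambda;|u|<1]$. For $h=0$ these are the equations in the appendix of \cite{dg} for unbiased strategies, with $\chi=p/(\alpha-p)$ and $\chi'=(1+\chi)f$.

The second kind belongs to an atom $\ls$ of $\nu$. Its mass and the imbalance of the other agents are
\[
w=\nu(\{\ls\}),\qquad D=\nu\big((\ls,\infty)\big)-\nu\big((-\infty,\ls)\big).
\]
For $\alpha<w$ define $\kappa$ by $\erf\big(1/(\sqrt2\kappa)\big)=\alpha/w$, and put $\Theta=\E(\kappa|z|-1)_+$. The \emph{margin} of the atom is
\begin{equation}\label{eq:margin}
\Delta=w\Theta-a,\qquad\text{where}\quad a=2-w+2\Big(\ls-\frac D{\sqrt{\pi\alpha}}\Big)^2 .
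\end{equation}
For $\alpha\ge w$ set $\Delta=-\infty$. We call $\alpha$ \emph{locked} at $\ls$ if $\Delta>0$, and \emph{unlocked} if every atom has a negative margin. Each margin is analytic on $(0,w)$ and negative near $w$. Hence only countably many values of $\alpha$ are neither locked nor unlocked.

Let $\Psi(x)=\E[\clip u\,\clip u']$ for centred jointly Gaussian $u,u'$ with variances $\kappa^2$ and covariance $x$. If $\Delta>0$, the \emph{locked solution} is given by
\[
c=1-w+w\Psi(\kappa^2),\qquad\tau^2=\frac{1+c}\alpha,\qquad\theta=\sqrt{\frac2\alpha}\Big(\ls-\frac D{\sqrt{\pi\alpha}}\Big),\qquad\gamma=\sqrt{\frac\Delta\alpha},
\]
\begin{equation}\label{eq:etalock}
\eta=\theta g+\gamma g'\quad\text{if }\lambda=\ls,\qquad\eta=\sgn[(\lambda-\ls)g]\times\infty\quad\text{otherwise}.
\end{equation}
From $u\clip u-(\clip u)^2=(|u|-1)_+$ we get $\alpha\kappa^2-w\Psi(\kappa^2)=w\Theta$, and so $\tau^2+\theta^2+\gamma^2=\kappa^2$. Thus Proposition~\ref{prop} applies, with $p=\alpha$ and $\rho=0$. Moreover
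\begin{equation}\label{eq:meanlock}
\E[g\clip(\tau z+\eta)]=\alpha\theta+\sqrt{2/\pi}\,D=\sqrt{2\alpha}\,\ls .
\end{equation}

\begin{lemma}\label{lem:scalar}
There is a continuous function $\rho_*(\alpha,h)\ge0$ which vanishes when $h=0$ and $\alpha$ is locked. If $h>0$, or if $h=0$ and $\alpha$ is unlocked, then an ergodic solution exists with $\sqrt{1+c}\,(1-p/\alpha)=\rho_*>0$.
\end{lemma}

\begin{proof}
For functions $m$ of $(\lambda,g,g',z)$ with $|m|\le1$, put
\begin{gather*}
\rho(m)=\big(\sqrt{1+\E m^2}-\E[zm]/\sqrt\alpha\big)_+,\qquad f(m)=\E[gm]/\sqrt{2\alpha},\\
\En_\infty(m)=\frac\alpha2\rho(m)^2+\alpha f(m)^2-\E\big[(\sqrt{2\alpha}\lambda g+hg')m\big].
\end{gather*}
This is a continuous convex functional on a weakly compact convex subset of $L^2$, so it has a minimiser. Let $\rho_*$ be the value of $\rho$ there. Since $\rho$ is convex, comparison with a midpoint gives $\En_\infty(m)-\min\En_\infty\ge\frac\alpha4(\rho(m)-\rho_*)^2$. Hence $\rho_*$ is the same for all minimisers. It is continuous because $\En_\infty$ and $\rho$ are continuous in $(\alpha,h)$, uniformly in $m$.

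The gradient of $\En_\infty$ is
\[
\alpha\rho\Big(\frac m{\sqrt{1+\E m^2}}-\frac z{\sqrt\alpha}\Big)-\sqrt{2\alpha}(\lambda-f)g-hg' .
\]
For $h=0$ the locked solution $m=\clip(\tau z+\eta)$ has $\rho=0$ and $f=\ls$, and satisfies the first-order condition. So $\rho_*=0$ at locked $\alpha$.

Suppose $\rho_*>0$. With $c=\E m^2$ and $\alpha\tau^2=1+c$, the first-order condition says
\[
m=\clip\Big(\tau z+\frac{\sqrt{1+c}}{\alpha\rho_*}\big[\sqrt{2\alpha}(\lambda-f)g+hg'\big]\Big).
\]
Then $\E[zm]=\tau p$ with $p=\Prob(|m|<1)$. Therefore $\rho_*=\sqrt{1+c}\,(1-p/\alpha)$, and we have an ergodic solution.

Suppose $\rho_*=0$. A minimiser then equals the sign of $\sqrt{2\alpha}(\lambda-f)g+hg'$ wherever this is non-zero, and $\E[zm]\ge\sqrt{\alpha(1+\E m^2)}>0$. This forces $h=0$, and $f=\ls$ must be an atom. With $x=\E[m^2;\lambda=\ls]$ and $\theta$ as above,
\[
\E[zm;\lambda=\ls]\ge\sqrt{\alpha(2-w+x)},\qquad\E[gm;\lambda=\ls]=\alpha\theta .
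\]
Since $a=2-w+\alpha\theta^2$, some standard normal combination $z'$ of $z$ and $g$ satisfies $\E[z'm;\lambda=\ls]\ge\sqrt{\alpha(a+x)}$. The Cauchy--Schwarz inequality gives $\alpha<w$, so $\kappa$ is defined. Put $y=w\Psi(\kappa^2)$ and use $um\le(|u|-1)_++m\clip u$ with $u=\kappa z'$. We find
\[
w\Theta+\sqrt{xy}\ \ge\ \kappa\sqrt{\alpha(a+x)}=\sqrt{(w\Theta+y)(a+x)}\ \ge\ \sqrt{w\Theta a}+\sqrt{xy}.
\]
Hence $w\Theta\ge a$, and $\alpha$ is not unlocked.
\end{proof}

\section{Results}

\subsection{The phase diagram}

\begin{theorem}\label{th:phase}
The following statements hold for all $\eps$, $\eps_0$, $\Gamma$ and initial scores allowed in Section~2.

(a) Let $h>0$, or let $h=0$ and $\alpha$ be unlocked. The ergodic solution is unique, and $\|\bar s(t)-m^*\|\to0$ for any minimiser $m^*$ of $\En$. The empirical law of $(\lambda_i,\bar s_i(t))$ converges to the law of $(\lambda,\clip u)$. With $c=\E(\clip u)^2$ and $\chi=p/(\alpha-p)$,
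\[
\bar A(\bar s(t))\to f,\qquad H(\bar s(t))\to H:=\frac{1+c}{2(1+\chi)^2}>0,\qquad g'\cdot\bar s(t)\to h\chi .
\]

(b) Let $h=0$ and let $\alpha$ be locked at $\ls$. Then $\bar A(\bar s(t))\to\ls$ and $H(\bar s(t))\to0$. The agents with other comfort levels freeze:
\[
\frac1N\sum_{i:\lambda_i\ne\ls}\big|\bar s_i(t)-\sgn[(\lambda_i-\ls)g_i]\big|\to0 .
\]

(c) Let $(\alpha',h)\to(\alpha,0)$ through values covered by (a). The integrated response $\chi$ stays bounded if $\alpha$ is unlocked. It tends to infinity if $\alpha$ lies in the closure of the set of locked values.
\end{theorem}

\begin{proof}
(a) Take any ergodic solution; one exists by Lemma~\ref{lem:scalar}. Apply Proposition~\ref{prop} with $k=1$ and the field (\ref{eq:etaerg}). As $\alpha\rho=(\alpha-p)S$, equation (\ref{eq:energy}) becomes
\[
\En(m)=(\alpha-p)\Lambda_1(m)+\frac\alpha2\big(\|\Pi r(m)\|-\rho\big)^2+\alpha\big(\bar A(m)-f\big)^2+\text{const}+o(1).
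\]
Both squares tend to zero at $m^1$, the second by (\ref{eq:erg}). Hence, uniformly on $Q$,
\[
\En(m)-\En(m^1)\ge2^{-10}(\alpha-p)\|m-m^1\|^4-o(1).
\]
So $m^*$ and, by Lemma~\ref{lem:energy}, $\bar s(t)$ are within $o(1)$ of $m^1$. The stated limits follow from Proposition~\ref{prop}(a) and from $\E[g'\clip u]=hp/(\alpha-p)$. They determine $c$, $p$ and $f$, so the solution is unique.

(b) Write (\ref{eq:energy}) with $f=\ls$ and $G=\sqrt{2\alpha}(\lambda-\ls)g$ as
\[
\En(m)=\alpha H(m)+\alpha\big(\bar A(m)-\ls\big)^2+\big(\|G\|_1-G\cdot m\big)+\text{const}.
\]
The three terms are non-negative. By Proposition~\ref{prop} and (\ref{eq:meanlock}), all tend to zero at the point $m^1$ belonging to the field (\ref{eq:etalock}). By Lemma~\ref{lem:energy} they do so at $\bar s(t)$. The third term gives the freezing, because the limiting law of $G_i$ on $\{\lambda_i\neq\ls\}$ has no mass at zero.

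(c) This follows from Lemma~\ref{lem:scalar}, since $1+\chi=\sqrt{1+c}/\rho_*$ and $0\le c\le1$.
\end{proof}

By (b), at most one atom can be locked at a given $\alpha$. In the locked phase, agents who would tolerate a fuller bar use the strategy which attends more often, and those who find it too full do the opposite. Together they shift the attendance by $D/\sqrt{\pi\alpha}$. The agents at $\ls$ must supply the remainder and cancel all dependence on $\mu$. The margin measures their ability to do so. For a point mass $\nu$ the condition $\Delta=0$ is $\Theta=1+2\ls^2$. This is the boundary predicted in \cite{cmz,cmo}, with $\alpha_c=0.3374\ldots$ at $\ls=0$.

\subsection{Presence and absence of transitions}

\begin{corollary}\label{cor}
Let $h=0$, and write $f=\ls$ when $\alpha$ is locked.

(i) If $\nu$ has no atoms, every $\alpha>0$ is unlocked.

(ii) Let $\nu$ give mass $1/2$ to each of $\lambda_-<\lambda_+$. If $\lambda_-\le0\le\lambda_+$, every $\alpha$ is unlocked. Otherwise all sufficiently small $\alpha$ are locked, at the level nearer to zero.

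(iii) For every $K$ there is a finitely supported $\nu$ with at least $K$ locked intervals, separated by unlocked intervals.

(iv) As $\alpha\to0$ through locked or unlocked values, $f$ stays bounded and each of its limit points is a median of $\nu$. For unlocked $\alpha\le1/16$ we have $H\le16\alpha\,\E(\lambda-f)^2$.
\end{corollary}

\begin{proof}
Part (i) holds by definition. We have $\Theta\le\kappa\sqrt{2/\pi}$ and $\alpha/w\le\sqrt{2/\pi}/\kappa$, so $w\Theta\le2w^2/(\pi\alpha)$. Therefore
\begin{equation}\label{eq:nec}
\Delta\ge0\quad\text{implies}\quad|\ls\sqrt{\pi\alpha}-D|<w .
\end{equation}
As $\alpha\to0$ we have $\kappa=\sqrt{2/\pi}\,w/\alpha+O(\alpha)$ and $\Theta=\kappa\sqrt{2/\pi}+O(1)$, so that
\begin{equation}\label{eq:small}
\Delta=\frac{2(w^2-D^2)}{\pi\alpha}+\frac{4\ls D}{\sqrt{\pi\alpha}}+O(1).
\end{equation}
In (ii), $w=1/2$ and $D=\mp1/2$ at $\lambda_\pm$, and the two claims follow from (\ref{eq:nec}) and (\ref{eq:small}).

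For (iii) take $2K$ atoms of mass $w=1/(2K)$. The $j$th lowest has $D_j=(2K-2j+1)w$. Choose $\alpha_1$ so small that $w\Theta>2$ for all $\alpha\le\alpha_1$, and let $\alpha_j=100^{1-j}\alpha_1$. For $j\le K$ place the $j$th atom at $D_j/\sqrt{\pi\alpha_j}$, which increases with $j$. Place the other atoms higher still. Then $\alpha_j$ is locked at the $j$th atom. By (\ref{eq:nec}), this atom has a negative margin unless $4/9<\alpha/\alpha_j<16/9$ (for $j<K$) or $\alpha<4\alpha_K$ (for $j=K$). The upper $K$ atoms always have negative margins. These ranges are separated by gaps.

For (iv), first let $\alpha$ be locked. If $|\ls|$ is large, then $D$ has the opposite sign and $|D|>w$, contrary to (\ref{eq:nec}). So $\ls$ is bounded and $|D|<w+o(1)$. This means that the mass on either side of $\ls$ is at most $1/2+o(1)$.

Now let $\alpha\le1$ be unlocked, and put $\beta=\sqrt{2\alpha}/(\alpha-p)$, so that $\beta\ge\sqrt{2/\alpha}\ge\tau\ge1$. Then
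\begin{equation}\label{eq:fickle}
\Prob(|\tau z+\beta xg|<1)\ge\tfrac12(\tau^2+\beta^2x^2)^{-1/2}.
\end{equation}
The odd function $\psi(x)=\E[g\clip(\tau z+\beta xg)]$ equals $\beta x$ times this probability. Thus $\psi(x)\ge1/3$ for $x\ge1$, and also $|\psi|\le\sqrt{2/\pi}$. Since $\E\psi(\lambda-f)=\sqrt{2\alpha}f$ has the sign of $f$, it follows that $f$ is bounded. By (\ref{eq:fickle}), Jensen's inequality and $p<\alpha$,
\[
\beta^2\,\E(\lambda-f)^2\ge\frac1{4\alpha^2}-\frac2\alpha\ge\frac1{8\alpha^2}\qquad(\alpha\le1/16).
\]
As $H\le2/(\alpha\beta^2)$, the bound on $H$ follows. We also see that $\beta/\tau\to\infty$, so $\psi(x)\to\sqrt{2/\pi}\,\sgn x$ uniformly away from zero. Since $\E\psi(\lambda-f)\to0$, every limit point of $f$ is a median.
\end{proof}

For the levels $0.5\pm0.05$ the transition was reported absent in \cite{dg}. By (ii) it is present, and at small $\alpha$ the attendance equals $0.45$ rather than the mean comfort level. Evaluating (\ref{eq:margin}) puts the boundary at $\alpha\approx0.045$.

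\subsection{Fluctuating comfort levels}

In a locked phase the energy has many minima. Individual fluctuations select one of them, and the selected one keeps changing.

\begin{theorem}\label{th:age}
Let $h=0$ and let $\alpha$ be locked at $\ls$. Suppose that $\eps>0$ is fixed, or that $\nu$ is a point mass and $\eps^2T\to\infty$. Among the agents with $\lambda_i=\ls$, the empirical law of $(\bar s_i(t_1),\dots,\bar s_i(t_k))$ converges to the law of $(\clip u(t_1),\dots,\clip u(t_k))$ given the times. Here $u$ is a centred Gaussian process, whose covariance $x=\E u(t)u(t')$ for $t'\le t$ is the unique solution in $[0,\kappa^2]$ of
\begin{equation}\label{eq:age}
\alpha x=a+w\Psi(x)+\Delta\sqrt{t'/t}.
\end{equation}
In particular the limiting law of $\bar s_i(t)$ over all agents has mass $\phi=1-\alpha$ on $\pm1$, and for $t'<t$
\[
\bar s(t)\cdot\bar s(t')\to\mathcal C(t'/t):=1-w+w\Psi(x).
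\]
The function $\mathcal C$ does not depend on $\eps$ and is strictly increasing. As $y\uparrow1$, $c-\mathcal C(y)$ is asymptotic to a positive multiple of $(1-y)^{2/3}$.
\end{theorem}

\begin{proof}
Let $Q_*$ be the face of $Q$ defined by the field (\ref{eq:etalock}). Put $r_*(m)=\sqrt{2/\alpha}\,(A^\mu(m)-\ls)_\mu$, and let $\mathcal K=\{m\in Q_*:r_*(m)=0\}$.

\emph{Step 1: approximate solutions are close to $\mathcal K$.} The theorem of \cite{lprtv} on random embeddings of $\ell_2$ into $\ell_1$, applied to blocks of $2P$ agents, gives an absolute constant $c_0>0$ with the following property. For any set $I$ of at least $2P$ agents chosen independently of the strategies, with probability tending to one,
\begin{equation}\label{eq:kashin}
\|1_IW^Ty\|_1\ge\frac{c_0|I|}{N\sqrt\alpha}\,\|y\|\qquad\text{for all }y\in\mathbb R^P.
\end{equation}
This applies to the agents at $\ls$, because $\Delta>0$ implies $\Theta>1$ and so $\alpha/w<0.34$. Deleting any $\delta N$ agents lowers the left side by at most $\sqrt\delta\,\|W\|_{\rm op}\|y\|$. For a small fixed $\delta$, a lower bound $\|y\|/C$ therefore survives every such deletion. By duality, each $v\in\mathbb R^P$ is then the image under $W$ of a vector supported on the remaining agents, with entries bounded by $C\|v\|$.

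Apply Proposition~\ref{prop} to $k$ copies of (\ref{eq:etalock}), with independent normals in place of $g'$. Let $\bar m\in Q_*$ be the average of the resulting points. Then $\|r_*(\bar m)\|\to0$. On $\{\lambda=\ls\}$ the variables $Z^j+\eta^j$ are Gaussian, with a common correlation that is less than one and independent of $k$. For large $k$ they all have the same sign with probability below $\delta/2$. Hence all but $\delta N$ of the agents at $\ls$ have $|\bar m_i|\le1-1/(2k)$.

Now let $m\in Q_*$ satisfy $\|r_*(m)\|\to0$. For any fixed $\delta'>0$ the point $(1-\delta')m+\delta'\bar m$ has slack $\delta'/(2k)$ at those agents, and its residual is $o(1)$. The residual can thus be removed exactly within $Q_*$. So $\mathcal K$ is non-empty with probability tending to one, and the distance from $m$ to $\mathcal K$ tends to zero. We restrict to the event $\mathcal K\neq\emptyset$.

\emph{Step 2: a selection inequality.} Write $q(\ell)=x(\ell)+W^Ty(\ell)$, where $y(0)=0$ and round $\ell$ adds $-\sqrt{2\alpha}\,[A(\ell)-\ls-\eps_0\zeta_0(\ell)]$ to the component $\mu(\ell)$ of $y$. Then $x=q(0)+x^\lambda+x^\eps$, with
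\begin{equation}\label{eq:split}
x_i^\lambda(\ell)=\frac{2(\lambda_i-\ls)}{\sqrt N}\sum_{j<\ell}\xi_i^{\mu(j)},\qquad x_i^\eps(\ell)=\frac{2\eps}{\sqrt N}\sum_{j<\ell}\xi_i^{\mu(j)}\zeta_i(j).
\end{equation}
The expected increment of $\|y\|^2$ is at most $-(2\alpha/P)\E[y\cdot r_*(s)]+C/P$. Summing over the rounds shows that the time average of $\E[y\cdot r_*(s)]$ is at most $C$. For every $m\in\mathcal K$, with $e$ as in Lemma~\ref{lem:energy},
\[
y\cdot r_*(s)=(q-x)\cdot(s-m)\ge x\cdot(m-s)-e .
\]
Consequently
\begin{equation}\label{eq:select}
\frac1n\sum_{\ell<n}\E\Big[\max_{m\in\mathcal K}x(\ell)\cdot m-x(\ell)\cdot s(\ell)\Big]\le C+\frac1\Gamma .
\end{equation}

\emph{Step 3: the three parts of $x$.} The contribution of $q(0)$ is bounded. For $m\in Q_*$ we have $x_i^\lambda(m_i-s_i)\ge-2(m_ix_i^\lambda)_-$. Put $d_i=|\lambda_i-\ls|$. Given the quenched variables, $m_ix_i^\lambda(\ell)$ has mean $\sqrt{2\alpha}\,d_i|g_i|\ell/P$ and variance at most $4\alpha d_i^2\ell/P$. Its negative part therefore has mean at most $Cd_i\min(\sqrt T,1/|g_i|)$. After averaging over the quenched variables this is $o(\sqrt T)$, and it is zero if $\nu$ is a point mass. In both cases of the theorem it is $o(\eps\sqrt T)$.

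The sum defining $x_i^\eps(\ell)$ is a simple random walk, evaluated at the number of rounds $j<\ell$ with $\xi_i^{\mu(j)}\ne0$. That number is $\ell/2+o(n)$ in $L^1$. The $N$ walks are independent of each other, of the patterns and of the quenched variables. By Skorokhod embedding there are independent standard Brownian motions $B_i$, independent of the quenched variables, such that
\[
\max_{\ell\le n}\E\big\|x^\eps(\ell)-\eps\sqrt{2\alpha T}\,B(\ell/n)\big\|=o(\eps\sqrt T).
\]

Let $\Lambda_t$ and $m(t)$ be the functional and the point given by Proposition~\ref{prop} for the field (\ref{eq:etalock}), with $B(t)/\sqrt t$ in place of $g'$. By Step 1, the point of $\mathcal K$ nearest to $m(t)$ is within $o(1)$ of it. Use this point as a candidate in (\ref{eq:select}) for all rounds in the block of $t$, and divide by $\eps\sqrt{2\alpha T}$. As $L/T\to0$, we obtain
\begin{equation}\label{eq:select2}
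\E\big[B(t)\cdot(m(t)-\bar s(t))\big]\le o(1).
\end{equation}

\emph{Step 4: identification.} Let $\tilde s(t)$ be the projection of $\bar s(t)$ onto $Q_*$. By Theorem~\ref{th:phase}(b), the quantities $\|\tilde s(t)-\bar s(t)\|$, $\|\Pi r(\tilde s(t))\|$ and $g\cdot(\tilde s(t)-m(t))$ all tend to zero. Therefore
\[
Y:=\Lambda_t(\tilde s(t))-\Lambda_t(m(t))=\gamma\,t^{-1/2}B(t)\cdot(m(t)-\bar s(t))+o(1).
\]
These variables are uniformly integrable. Proposition~\ref{prop}(b) gives $Y\ge-o(1)$, while (\ref{eq:select2}) gives $\E[\sqrt t\,Y]\le o(1)$. Hence $Y\to0$, and $\tilde s(t)$ minimises $\Lambda_t$ on $Q_*$ up to $o(1)$.

Now condition on $t_1,\dots,t_k$ and apply Proposition~\ref{prop} to the $k$ corresponding fields together. Part (b) gives $\|\bar s(t_j)-m^j\|\to0$. Part (a) gives the joint law, with $u(t_j)=Z^j+\theta g+\gamma B(t_j)/\sqrt{t_j}$. Adding $\alpha\theta^2+\alpha\gamma^2\sqrt{t'/t}$ to (\ref{eq:cov}) yields (\ref{eq:age}).

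Finally, Gaussian interpolation gives $\Psi'(x)=\Prob(|u|<1,|u'|<1)>0$. Thus $\alpha-w\Psi'(\kappa^2-v)=w\Prob(|u|<1<|u'|)$ is positive for $v>0$. It is asymptotic to a positive multiple of $\sqrt v$ as $v\to0$, because $u'-u$ has variance $2v$ and $u$ has a positive continuous density at $\pm1$. Equation (\ref{eq:age}) can be written as
\[
\int_0^{\kappa^2-x}\big[\alpha-w\Psi'(\kappa^2-v)\big]\,dv=\Delta\big(1-\sqrt{t'/t}\big).
\]
This gives uniqueness and monotonicity. Together with $c-\mathcal C\sim\alpha(\kappa^2-x)$ it gives the exponent $2/3$.
\end{proof}

\subsection{Volatility}

By Theorem~\ref{th:phase} and the law of large numbers for martingales, the time average of $A(\ell)$ tends to $f$. As before, $f=\ls$ in a locked phase, where we also set $H=0$. We therefore define the volatility as $\sigma^2=\E\,n^{-1}\sum_{\ell<n}(A(\ell)-f)^2$.

\begin{theorem}\label{th:vol}
(a) Let $\alpha<1$. In the setting of Theorem~\ref{th:phase}(a) or of Theorem~\ref{th:age},
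\[
\limsup\sigma^2\le H+8\alpha\log(3\mathrm e/\alpha).
\]

(b) In either setting let $\Gamma\to0$, so slowly that $\Gamma T\to\infty$ and, in the second setting, $\Gamma\eps\sqrt T\to\infty$. Then $\sigma^2\to H+(1-c)/2$.

(c) Let $\nu$ be a point mass at $\ls$, and let $h=0$, $\Gamma=\infty$, $q(0)=0$ and $\eps^2T\to0$, with $\eps_0$ arbitrary. If $\alpha$ is below a positive threshold depending only on $\ls$, then $\liminf\sigma^2\ge c_0^2/(16\alpha)$, with $c_0$ as in (\ref{eq:kashin}).
\end{theorem}

\begin{proof}
Exceptional sets of quenched variables contribute $o(1)$ to $\sigma^2$, since $\|W\|_{\rm op}$ and $\|b\|$ have bounded fourth moments.

(a) The average of $P^{-1}\sum_\mu(A^\mu(s(\ell))-f)^2$ over a block is $H(\bar s)+(\bar A(\bar s)-f)^2$ plus the block average of $\frac12\|W(s(\ell)-\bar s)\|^2$. Let $I$ consist of the $P$ agents with the smallest $|\bar s_i|$. The limiting law of $\bar s_i$ has mass at least $1-\alpha$ on $\pm1$. So the part of $s(\ell)-\bar s$ outside $I$ has mean square norm $N^{-1}\sum_{i\notin I}(1-\bar s_i^2)\to0$ over the block.

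The part on $I$ is a convex combination of vectors $v$ with $P$ entries $\pm2$ and all others zero. There are at most $(2\mathrm e/\alpha)^P$ such vectors. For each, the $(Wv)_\mu$ are independent and sub-Gaussian with variance proxy $4$, so $\E\exp(N\|Wv\|^2/16)\le2^{P/2}$. A union bound gives $\|Wv\|^2\le16\alpha\log(3\mathrm e/\alpha)$ for all of them, except with probability $(2\sqrt2/3)^P$.

(b) Let $\varphi(\ell)=\tanh(\Gamma q(\ell))$, let $m^*$ minimise $\En$, and put
\[
\Phi_\Gamma(q)=\frac1{N\Gamma}\sum_i\log(2\cosh\Gamma q_i)-q\cdot m^*\ge0 .
\]
Its gradient is $\varphi-m^*$ and its Hessian is at most $\Gamma$. By convexity of $\En$, its expected increment is at most $-\E[\En(\varphi)-\En(m^*)]/P+C\Gamma/P$. Hence the time average of $\E[\En(\varphi)-\En(m^*)]$ is $O(\Gamma+1/(\Gamma T))\to0$.

Thus Lemma~\ref{lem:energy} holds with $\varphi(\lfloor tn\rfloor)$ in place of $\bar s(t)$. In (\ref{eq:select}), $s(\ell)$ may be replaced by its conditional mean $\varphi(\ell)$, and the right side is still $o(\eps\sqrt T)$. The proofs of Theorems~\ref{th:phase} and~\ref{th:age} therefore apply to $\varphi(\lfloor tn\rfloor)$. Given the past, $(A(\ell)-f)^2$ has mean
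\[
H(\varphi)+(\bar A(\varphi)-f)^2+\frac1{NP}\sum_{i,\mu}(\xi_i^\mu)^2(1-\varphi_i^2),
\]
which at $\ell=\lfloor tn\rfloor$ tends to $H+(1-c)/2$.

(c) Small $\alpha$ are locked by (\ref{eq:small}). Use the decomposition (\ref{eq:split}). Now $x=x^\eps$, and $\E\|x\|^2\le C\eps^2T\to0$. Since $s=\sgn q$, inequality (\ref{eq:kashin}) for the set of all agents gives
\begin{equation}\label{eq:crowd}
\|y\|\,\|r_*(s)\|\ge W^Ty\cdot s+y\cdot r_*(0)\ge\big(c_0/\sqrt\alpha-\|r_*(0)\|\big)\|y\|-2\|x\|,
\end{equation}
where $\|r_*(0)\|^2\to1+2\ls^2$. It remains to keep $y$ away from zero.

For fixed $s\in\{-1,1\}^N$ the $A^\mu(s)$ are independent and asymptotically standard normal. The probability that, for some $s$, half of them lie within $\delta$ of $\ls$ is at most $2^N2^P\delta^{P/2}$ for large $N$. This tends to zero for a small $\delta=\delta(\alpha)$. Outside this event, each round has $|A(\ell)-\ls-\eps_0\zeta_0(\ell)|\ge\delta$ with conditional probability at least $1/4$.

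Consider a stretch of $P/20$ rounds. With probability tending to one, at least a fifth of them have this property, and at most a tenth share their pattern with another round of the stretch. Then $\|y(\ell+P/20)-y(\ell)\|\ge\alpha\delta/10$. It follows that $\|y\|\ge\alpha\delta/20$ in an expected fraction at least $1/2-o(1)$ of all rounds. As $\sigma^2$ is the time average of $\frac12\E\|r_*(s)\|^2$, (\ref{eq:crowd}) gives
\[
\liminf\sigma^2\ge\tfrac14\Big(c_0/\sqrt\alpha-\sqrt{1+2\ls^2}\Big)_+^2 .\qedhere
\]
\end{proof}

For equally likely fixed levels $\pm\delta$ with $0<\delta\le1$, part (a) and Corollary~\ref{cor} bound the volatility by $O(\alpha\log(1/\alpha))$, uniformly in $\delta$. At $\delta=\eps=0$ part (c) applies instead. For small $\alpha$ this proves the jump at infinitesimal heterogeneity found in \cite{dg}.

For a homogeneous population with $\Gamma=\infty$ and zero initial scores, collective fluctuations leave the volatility high. Individual ones leave it high when $1\ll T\ll\eps^{-2}$ and make it low when $T\gg\eps^{-2}$. The waiting time is thus of order $N/\eps^2$ rounds. The bound in (a) and the value in (b) do not depend on $\eps$, in line with the simulations of \cite{dg}.

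\section{Geometrical interpretation of the phase transition}

Let $V$ be the span of the vectors $\xi^\mu$, that is, the range of $W^T$. The criterion suggested in \cite{dg} was that a transition with diverging integrated response requires the increments of $q$ to lie in $V$.

Take $\nu$ to be the point mass at zero, and fix $\eps>0$. For $\alpha<1$ and $h=0$, equation (\ref{eq:split}) shows that the component of $q$ orthogonal to $V$ performs a non-trivial random walk. Nevertheless the game is ergodic above $\alpha_c=0.3374\ldots$, its response diverges as $\alpha\downarrow\alpha_c$, and it ages below $\alpha_c$. The criterion is therefore false. The same paper asked for a model whose dynamics leaves $V$ and in which $1-\phi=\alpha$ at some $\alpha$. By Theorem~\ref{th:age} this identity holds here for all $\alpha<\alpha_c$.

The phase boundaries depend only on the \emph{mean} increments. A locked phase occurs when one group of agents can make its own mean increments vanish while the others freeze. The states achieving this form the polytope $\mathcal K$. Individual noise acts on this polytope as a slowly turning linear objective, and the agents follow its maximiser. The maximiser is a vertex, so it has at most $P$ components inside $(-1,1)$. Few agents are then left to switch strategies, which is why the volatility is low.

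\section{Concluding remarks}

Heterogeneous comfort levels remove the locked phase precisely when no atom has a positive margin (\ref{eq:margin}) at any $\alpha$. An atom is necessary, as anticipated in \cite{gm}, but its position and the balance of the other agents matter as well. The reduction of the volatility is a separate effect, which individual fluctuations produce while leaving the transition in place.

We have not treated the exceptional values of $\alpha$ that are neither locked nor unlocked. For $\eps=0$ we have determined the attendance in a locked phase, but not which minimum of the energy is selected. At fixed learning rate we have bounds on the volatility rather than its exact value. Biased strategies and real histories also lie outside the present analysis.

\section*{Appendix: Proof of Proposition~\ref{prop}}

\emph{Step 1: decoupling the marks.} The marks depend on the strategies only through the number of entries $+1$ in each table. Construct the tables as follows. Draw these binomial numbers, and independently draw uniform tables $\hat R_{i,\pm}$. Turn each $\hat R_{i,\pm}$ into a table with the prescribed number by flipping a uniformly chosen minimal set of entries. By permutation symmetry the resulting tables $R_{i,\pm}$ are independent and uniform, and $\hat R$ is independent of the marks.

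With probability tending to one no table needs more than $P^{2/3}$ flips. Let $v$ run over the $2N$ independent vectors $\Pi(R_{i,\pm}-\hat R_{i,\pm})$, each set to zero if more flips are needed. Each has squared Euclidean length at most $4P^{2/3}$. By symmetry $\E vv^T$ is a multiple of $\Pi$, so it has norm $O(P^{-1/3})$.

The matrix Chernoff bound \cite{tropp} concerns independent positive semidefinite $P\times P$ matrices of norm at most $M$. It states that their sum has norm above $x$ with probability at most $P2^{-x/M}$, provided $x$ is at least $2\mathrm e$ times the norm of the expected sum. Hence $\|\sum vv^T\|_{\rm op}=O(P^{2/3}\log P)$ with probability tending to one. If $\hat r$ is built from $\hat R$ as $r$ is from $R$, it follows that $\sup_Q\|\Pi r(m)-\Pi\hat r(m)\|\to0$. We may thus assume that the tables are independent of the marks.

\emph{Step 2: Gaussian tables.} For a non-empty deterministic set $\mathcal S\subset Q^k$ let
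\[
Y=\inf_{\mathcal S}\sum_j\|\Pi r(m^j)\|^2,
\]
and let $Y^G$ be the same quantity with independent standard normal entries $R_{i,\pm}^\mu$. We claim that, for smooth bounded $F$ with three bounded derivatives,
\begin{equation}\label{eq:lind}
\E F(Y)-\E F(Y^G)\to0\qquad\text{uniformly in }\mathcal S .
\end{equation}

In both models the mean of the components of $r(m)$ is bounded on $Q$ by a constant $M$, with probability tending to one. Then $Y$ is the infimum of $N^{-1}\sum_\mu|v_\mu|^2$ over $\mathcal S\times[-M,M]^k$, where $v_\mu=(r_\mu(m^j)-d_j)_{j\le k}$ and $|d_j|\le M$. Replace this set by a $\delta$-net in the maximum norm, which has at most $\mathrm e^{C_\delta N}$ points. Replace the infimum by
\[
Y_J=-\frac1{JN}\log\sum_{\rm net}\exp\Big(-J\sum_\mu|v_\mu|^2\Big).
\]
The error is $O(\delta+C_\delta/J)$ in $L^1$, so it suffices to treat $Y_J$ with $\delta$ and $J$ fixed.

An entry $R_{i,\pm}^\mu$ enters only $v_\mu$, affinely and with coefficients $O(N^{-1/2})$. The third derivative of $F(Y_J)$ in this entry is therefore at most $CN^{-5/2}\langle(1+|v_\mu|)^3\rangle$, where the brackets denote the Gibbs average on the net. The factor $\exp(-J|v_\mu|^2)$ decreases with $|v_\mu|$. By Chebyshev's association inequality, removing it from the Gibbs weight can only increase this average. The remaining weight is independent of row $\mu$, and $v_\mu$ has bounded third moments at each point of the net. Expand to second order about the value zero of the entry. Since the first two moments agree, replacing the entry by a normal variable changes $\E F(Y_J)$ by $O(N^{-5/2})$. There are $2NP$ entries, which proves (\ref{eq:lind}).

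For Gaussian tables $\xi$ and $\omega$ are independent. After a rotation, $\Pi r(m)$ takes the form $Wm+b$ with $P-1$ rows, where the entries of $W$ and $b$ are independent centred normals of variances $1/P$ and $1/\alpha$. We use this notation in the Gaussian calculations below.

\emph{Step 3: a lower bound.} Drop the index $j$, and write $Q_*$ for the face. Let $G$ be a standard Gaussian matrix, $z,z'$ independent standard Gaussian vectors, and $\psi$ a continuous function. Let $m$ range over a compact set and $y$ over the Euclidean unit sphere. Gordon's inequality \cite{gordon,toh} states that
\[
\Prob\Big(\min_m\max_y\,[y^TGm+\psi(m,y)]<x\Big)\le2\,\Prob\Big(\min_m\max_y\,\big[|m|_2\,y^Tz'-z^Tm+\psi(m,y)\big]\le x\Big).
\]
Apply it conditionally on $b$ and the marks. Since $\|b\|\to1$, $\|z'\|^2\to\alpha$, $z'\cdot b\to0$ and $S/\sqrt\alpha=\tau$, it replaces $\Lambda$, up to a uniform $o(1)$, by
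\[
\hat\Lambda(m)=S\sqrt{1+\|m\|^2}-\tau z\cdot m-\eta\cdot m .
\]
Put $m^\circ=\clip(\tau z+\eta)$. By the law of large numbers $\|m^\circ\|^2\to c$ and
\[
\hat\Lambda(m^\circ)\to\Lambda_*:=S\rho-\E\big[\eta\clip(\tau z+\eta);\,|\eta|<\infty\big].
\]
As $\clip$ is a projection, $(\tau z+\eta)\cdot(m-m^\circ)\le m^\circ\cdot(m-m^\circ)$ on $Q_*$. Hence
\[
\hat\Lambda(m)-\Lambda_*\ge\sqrt{(1+c)(1+\|m\|^2)}-1-\sqrt c\,\|m\|-o(1)\ge\tfrac14\big(\|m\|-\sqrt c\big)^2-o(1).
\]
Including the last square in $\psi$, we conclude that, uniformly on $Q_*$,
\begin{equation}\label{eq:shell}
\Lambda(m)\ge\Lambda_*+\tfrac14\big(\|m\|-\sqrt c\big)^2-o(1).
\end{equation}

To pass to $\pm1$ tables, condition on the marks. Cut $Q_*$ into boundedly many cells on which $\eta\cdot m$ and $\|m\|$ vary by at most $\delta$. On each cell, (\ref{eq:shell}) is, up to $O(\delta)$, a deterministic lower bound on $\inf\|\Pi r(m)\|$. Such bounds transfer by (\ref{eq:lind}). Letting $\delta\to0$ gives (\ref{eq:shell}) for $\pm1$ tables.

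\emph{Step 4: construction of the points.} Return to Gaussian tables. Let the $Z^{j,0}$ be fresh vectors with independent centred normal entries of variance $\tau^2$, and put $v^{j,-1}=0$. With $n$ now counting iterations, define
\[
m^{j,n}=\clip(Z^{j,n}+\eta^j),\qquad v^{j,n}=-(Wm^{j,n}+b)+\frac p\alpha\,v^{j,n-1},\qquad Z^{j,n+1}=m^{j,n}+W^Tv^{j,n}.
\]
This is approximate message passing with $k$ columns and Lipschitz non-linearities. Its state evolution theorem (\cite{bm}; for several columns see \cite[Theorem 1 and Section 3.5]{jm} and \cite[Theorem 1 and Section 3.3]{gb}) states the following. For any fixed number of iterations, the empirical law of the marks and the $Z_i^{j,n}$ converges to that of $X$ and an independent centred Gaussian family. In this family each $Z^{j,0}$ is independent of the other members, and
\[
\alpha\,\E Z^{j,n+1}Z^{l,n'+1}=\lim v^{j,n}\cdot v^{l,n'}=1+\E\big[\clip(Z^{j,n}+\eta^j)\clip(Z^{l,n'}+\eta^l)\big].
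\]
By induction all variances equal $\tau^2$, so $p/\alpha$ is the correct Onsager coefficient at every step.

For centred jointly Gaussian $Z,Z'$, independent of $X$, with variances $\tau^2$ and covariance $x$, put
\[
F_{jl}(x)=\frac1\alpha\Big(1+\E\big[\clip(Z+\eta^j)\clip(Z'+\eta^l)\big]\Big).
\]
This maps $[0,\tau^2]$ continuously into itself. Its derivative is $\alpha^{-1}\Prob(|Z+\eta^j|<1,\,|Z'+\eta^l|<1)$, which lies in $[0,1)$ for $x<\tau^2$ because $p\le\alpha$. So $F_{jl}$ has exactly one fixed point, and its iterates converge to it monotonically. For $j=l$ the fixed point is $\tau^2$.

It follows that $\E Z^{j,n}Z^{l,n}$ tends to the solution of (\ref{eq:cov}), and that $\E Z^{j,n}Z^{j,n+1}\to\tau^2$. Taking $N\to\infty$ and then $n\to\infty$, we get $\|v^{j,n}-v^{j,n-1}\|\to0$ and $\|v^{j,n}\|\to S$. Hence $\|Wm^{j,n}+b\|\to S(1-p/\alpha)=\rho$.

Given the marks, let $\mathcal S$ consist of the points of $Q_1\times\dots\times Q_k$ whose joint empirical law with the marks is within $\delta$ of the law in (a), in the bounded Lipschitz metric. We have shown that, with probability tending to one, $\mathcal S$ is non-empty and $Y^G\le k\rho^2+\delta$. By (\ref{eq:lind}), $Y\le k\rho^2+2\delta$ with probability tending to one. Letting $\delta\to0$ slowly gives points $m^j$ for the $\pm1$ tables with the required empirical law, and with $\sum_j\|\Pi r(m^j)\|^2\le k\rho^2+o(1)$. By (\ref{eq:shell}) each of these norms is at least $\rho-o(1)$. So each tends to $\rho$, which proves (a), and $\Lambda_j(m^j)\to\Lambda_*$.

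\emph{Step 5: stability.} Suppose $m\in Q_j$ and $\Lambda_j(m)\le\Lambda_*+\delta$ with $\delta\ge0$. As $\Lambda_j$ is convex, the same bound holds up to $o(1)$ at the midpoint of $m$ and $m^j$. By (\ref{eq:shell}) the squared norms of $m$, $m^j$ and the midpoint all lie within $4\sqrt\delta+o(1)$ of $c$. The parallelogram law gives $\|m-m^j\|^2\le32\sqrt\delta+o(1)$. Together with (\ref{eq:shell}) this proves (b). \qed

\end{document}
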